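# Unisolvent Sampling of Quaternionic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether an $N$-dimensional space of quaternionic trigonometric polynomials in two variables can interpolate on every set of $N$ points of the torus. For real or complex values and $N\ge2$ this is impossible. We show that the quaternionic polynomials of order $\rho$ contain such a space exactly when $N\le 2\rho+1$, and we give an explicit basis. Quaternionic Haar spaces of all dimensions also exist on every compact surface, while compact metric spaces of dimension at least three carry none with $N\ge 3$. On compact subsets of $\mathbb R^4$ of dimension at least three, the least number of functions which interpolate on all $N$-point sets is $3N/2-O(\log N)$. It equals $\lfloor (3N-1)/2\rfloor$ when $N$ is a power of an odd prime or a sum of two powers of the same odd prime.

## 1 Introduction

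Gomes, Hartmann and Kähler [12] study the reconstruction of color images from random samples of polynomials in the atoms $e^{\mathbf Ikx}e^{\mathbf Jly}$. One of their ingredients is that a space spanned by $N$ atoms is almost surely determined by its values at $N$ random points [12, Lemma 4.2]. They also point to interpolation as a further area for their ideas. We ask whether, for a suitable $N$-dimensional space of such polynomials, "almost surely" can be replaced by "always". A space with this property is called a Haar space.

The classical theory suggests that the answer is no. By the theorem of Mairhuber [16] and Curtis [9], real Haar spaces of dimension $N\geq 2$ exist only on subsets of a circle. Complex ones exist on the sphere minus a point, but not on the torus [19]. For quaternions, Opfer [18] observed that Mairhuber's argument does not apply, and showed that the usual polynomials fail to be unisolvent on $\mathbb H$ for $N\ge3$. Lam [15] had determined the sets on which these polynomials are unisolvent.

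We show that the answer is yes, and that the order of the polynomials can be as small as a count on a single circle permits. Lam's theorem allows two sampling points to lie over each point of a half-plane, which is just enough room for a closed surface. Reaching the optimal order requires in addition a cancellation between the units $\mathbf I$, $\mathbf J$ and $\mathbf K$. We then show that the phenomenon ends in dimension three, for arbitrary continuous functions on arbitrary compact metric spaces. For subsets of $\mathbb R^4$ we also determine, up to a logarithmic term, how many additional functions are needed.

These last results use methods from the theory of $k$-regular maps. Our lower bound follows the bundle approach of Cohen and Handel [8], in the Chern class form of Blagojević, Cohen, Lück and Ziegler [2]. On sets containing a three-dimensional ball, mere nonexistence can also be read off from the order of the bundle involved [20]. For closed orientable surfaces of positive genus this order is four [7], so the obstruction vanishes there, but this does not produce a Haar space. Our upper bound adapts the projection method of Buczyński, Januszkiewicz, Jelisiejew and Michałek [5], which Jelisiejew and Keneshlou [14] extended to maps into complex Grassmannians. For an odd prime $N$, the least number of complex functions needed in three or four real variables is $2N-1$ [2, 5]. We find that the quaternionic number is $(3N-1)/2$.

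## 2 Preliminaries

The quaternions $\mathbb H$ have the basis $1,\mathbf I,\mathbf J,\mathbf K$, with $\mathbf{IJ}=\mathbf K$, $\mathbf{JK}=\mathbf I$ and $\mathbf{KI}=\mathbf J$. We identify $\mathbb C$ with $\mathbb R+\mathbb R\mathbf I$ and write $\mathbb C^+$ for the open upper half-plane. Every non-real quaternion is conjugate to exactly one $z\in\mathbb C^+$, and the centralizer of such a $z$ is $\mathbb C$.

If $a=a'+a''$ with $a'\in\mathbb R+\mathbb R\mathbf J$ and $a''\in\mathbb R\mathbf I+\mathbb R\mathbf K$, then
$$
e^{-\mathbf Jy/2}\,a\,e^{\mathbf Jy/2}=a'+a''e^{\mathbf Jy}. \tag{2.1}
$$

### 2.1 Haar Spaces

Throughout, $\Omega$ is an infinite compact metric space and $\dim\Omega$ is its covering dimension. Function spaces are right vector spaces over $\mathbb H$.

**Definition 2.1** A space $V$ of continuous functions $\Omega\to\mathbb H$ is *$N$-interpolating* if the sampling operator
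$$
\mathcal F_X:V\to\mathbb H^X,\qquad f\mapsto f|_X,
$$
is onto for every $X\subset\Omega$ with $|X|=N$. It is a *Haar space* if in addition $\dim V=N$. We denote by $L(\Omega,N)$ the least dimension of an $N$-interpolating space.

Thus $L(\Omega,N)\ge N$, with equality exactly when a Haar space of dimension $N$ exists. An $N$-dimensional space is a Haar space if and only if its non-zero elements have at most $N-1$ zeros.

For a prime $p$, let $\alpha_p(N)$ be the sum of the digits of $N$ in base $p$.

## 3 Sampling at Arbitrary Points

### 3.1 The Setting

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ and $\psi_{k,l}(x,y)=e^{\mathbf Ikx}e^{\mathbf Jly}$. As in [12], $\Pi_T$ is the span of the $\psi_{k,l}$ with $(k,l)\in T$, and $\Pi_\rho$ corresponds to $T=[-\rho,\rho]^2\cap\mathbb Z^2$. The atoms are orthonormal. Comparing dimensions, we see that $\Pi_\rho$ consists of all functions whose four real components are trigonometric polynomials of order at most $\rho$ in each variable.

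Put
$$
R_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad
\begin{pmatrix}\zeta_0\\ \zeta_1\end{pmatrix}
=R_{x/2}\begin{pmatrix}1&0\\0&3\end{pmatrix}R_{y/2}\begin{pmatrix}2\\ \mathbf I\end{pmatrix},
$$
and $m=\cosh(\rho\log3)-\mathbf K\sinh(\rho\log 3)$. We define
$$
h_j(x,y)=e^{-\mathbf Jy/2}\;m\;\zeta_0^{\,2\rho-j}\zeta_1^{\,j}\;e^{\mathbf Jy/2},\qquad j=0,\dots,2\rho. \tag{3.1}
$$
These functions are $2\pi$-periodic in both variables.

### 3.2 Existence and Nonexistence of Haar Spaces

Our first theorem answers the question for the torus.

**Theorem 3.1** *Let $\rho\ge1$.*

(i) *No space $\Pi_T$ with $|T|\ge2$ is a Haar space.*

(ii) *The space $\Pi_\rho$ contains a Haar space of dimension $N$ if and only if $N\le2\rho+1$. In that case $h_0,\dots,h_{N-1}$ form a basis of such a space.*

The second theorem is a quaternionic counterpart of the Mairhuber–Curtis theorem.

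**Theorem 3.2**

(i) *If $\dim\Omega\le1$, or if $\Omega$ is a compact surface, then $\Omega$ carries Haar spaces of every dimension. The surface may be non-orientable and may have boundary.*

(ii) *If $\dim\Omega\ge3$, then $\Omega$ carries no Haar space of dimension $N\ge3$.*

*In particular, for each $N\geq3$, a compact manifold of positive dimension carries an $N$-dimensional Haar space if and only if it is a curve or a surface.*

The restriction $N\ge3$ is needed, since $1$ and $q$ span a Haar space on every $\Omega\subset\mathbb H$. The third theorem measures the failure in three and four variables.

**Theorem 3.3** *Let $\Omega\subset\mathbb R^4$ be compact with $\dim\Omega\ge3$. For every $N\ge1$ and every odd prime $p$,*
$$
\frac{3N-\alpha_p(N)}2\;\le\;L(\Omega,N)\;\le\;\Big\lfloor\frac{3N-1}2\Big\rfloor. \tag{3.2}
$$
*The two bounds agree if $N=p^s$ or $N=p^s+p^t$ with $s,t\ge0$. Hence the upper bound is the exact value for all $N\le14$. For every $N$ we have $L(\Omega,N)\ge\frac32N-1-\log_3N$.*

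## 4 Proof of the Main Theorems

All our Haar spaces come from the following case of Lam's theorem [15]. We include the short proof.

**Lemma 4.1** *Let $S\subset\mathbb H\setminus\mathbb R$ meet every conjugacy class in at most two points. If $c_0,\dots,c_{N-1}\in\mathbb H$ are not all zero, then $P(q)=\sum_{j<N}q^jc_j$ has at most $N-1$ zeros in $S$.*

*Proof* For real $t$, the function $|P(t)|^2$ is a non-zero real polynomial of degree at most $2N-2$. Fix a non-real conjugacy class, and let $\chi$ be the monic real quadratic which vanishes on it. Division gives $P(t)=\chi(t)Q(t)+ta+b$, so $P(q)=qa+b$ on the class.

If $P$ has a zero $q$ in the class, then $ta+b=(t-q)a$ has squared modulus $|a|^2\chi(t)$. Hence $\chi$ divides $|P|^2$. If $P$ has two zeros in the class, then $a=b=0$ and $\chi^2$ divides $|P|^2$. Different classes give coprime quadratics, and the claim follows by comparing degrees. $\square$

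**Lemma 4.2** *Let $z:S\to\mathbb C^+$ and $\ell:S\to\mathbb H\setminus\{0\}$ be functions on a set $S$ such that*

(i) *$z$ takes no value more than twice;*

(ii) *$\ell(a)\ell(b)^{-1}\notin\mathbb C$ whenever $a\ne b$ and $z(a)=z(b)$.*

*Then every non-trivial combination $\sum_{j<N}z^j\ell\,c_j$ has at most $N-1$ zeros.*

*Proof* Put $q=\ell^{-1}z\ell$. The values $q(a)$ and $q(b)$ are conjugate exactly when $z(a)=z(b)$. In that case they are equal exactly when $\ell(a)\ell(b)^{-1}$ commutes with $z(a)$, that is, lies in $\mathbb C$. So $q$ is injective and its image satisfies the hypothesis of Lemma 4.1. It remains to note that $z^j\ell=\ell q^j$. $\square$

The next two subsections prepare the results in higher dimensions. The proof of Theorem 3.1 does not depend on them.

### 4.1 Analysis of Colliding Points

Let $H$ be the Hilbert scheme of ideals $\mathfrak a\subset\mathbb C[z,w]$ of colength $N$. The quotients $\mathcal O_{\mathfrak a}=\mathbb C[z,w]/\mathfrak a$ form an algebraic vector bundle over $H$. We use two standard facts. The map $H\to\mathrm{Sym}^N\mathbb C^2$ which sends an ideal to its support is proper. Its fiber $H_0$ over the origin has complex dimension $N-1$, by Briançon's theorem [4].

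**Lemma 4.3** *Let $L=\lfloor(3N-1)/2\rfloor$. On any ball in $\mathbb R^4$ there are $L$ quaternion-valued polynomials which span an $N$-interpolating space.*

*Proof* Let $\mathcal P$ be the space of complex polynomials in $z,w$ of degree less than $N$. It maps onto every $\mathcal O_{\mathfrak a}$, because the filtration of $\mathcal O_{\mathfrak a}$ by degree increases strictly until it is exhausted. Therefore $\mathcal P_{\mathbb H}=\mathcal P\otimes_{\mathbb C}\mathbb H$ maps onto the $N$-dimensional right $\mathbb H$-space $\mathcal O_{\mathfrak a}\otimes_{\mathbb C}\mathbb H$.

Call $f=(f_1,\dots,f_L)\in\mathcal P_{\mathbb H}^L$ *bad* if, for some $\mathfrak a\in H_0$, the images of all the $f_j$ lie in one quaternionic hyperplane of $\mathcal O_{\mathfrak a}\otimes_{\mathbb C}\mathbb H$. The pairs consisting of an ideal in $H_0$ and such a hyperplane form a semialgebraic set of real dimension
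$$
2(N-1)+4(N-1)=6(N-1).
$$
Each pair confines $f$ to a subspace of real codimension $4L$. Since $4L>6(N-1)$, the bad tuples form a set of positive codimension. Choose $f$ outside it.

The ideals $\mathfrak a\in H$ for which $f$ spans $\mathcal O_{\mathfrak a}\otimes_{\mathbb C}\mathbb H$ form an open set in the classical topology, and this set contains $H_0$. By properness it contains all ideals supported in some ball around the origin. For the ideal of a set $X$ of $N$ distinct points we have $\mathcal O_{\mathfrak a}\otimes_{\mathbb C}\mathbb H=\mathbb H^X$. So $f$ spans an $N$-interpolating space on that ball. An affine change of variables gives the result for any ball. $\square$

### 4.2 Analysis of the Evaluation Bundle

Fix an odd prime $p$. Cohomology is taken with coefficients in $\mathbb F_p$. Let $\mathcal C_N$ be the space of $N$-point subsets of $\mathbb R^3$, and let $\xi_N$ be the vector bundle over it with fiber $\mathbb R^X$ at $X$. As a complex bundle, $\xi_N\otimes\mathbb H$ is the sum of two copies of $\xi_N\otimes\mathbb C$. Hence the kernel of any surjection from a trivial bundle onto $\xi_N\otimes\mathbb H$ has total Chern class
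$$
\bar c_N:=c(\xi_N\otimes\mathbb C)^{-2}.
$$

Let $F$ be the space of ordered $p$-tuples of distinct points of $\mathbb R^3$, with the cyclic action of $\mathbb Z_p$. Let $u\in H^2(F/\mathbb Z_p)$ be the first Chern class of the line bundle given by a non-trivial character. A theorem of Cohen [6], see also [3, Theorem 6.1], says that the kernel of $H^*(B\mathbb Z_p)\to H^*(F/\mathbb Z_p)$ consists exactly of the classes of degree greater than $2(p-1)$. In particular,
$$
u^{p-1}\ne0,\qquad u^p=0. \tag{4.1}
$$

**Lemma 4.4** *The component of $\bar c_N$ in degree $2(N-\alpha_p(N))$ is non-zero.*

*Proof* We first treat powers $n$ of $p$, by induction. Apply Lemma 4.3 with $n$ points, and restrict to an open three-dimensional disc, identified with $\mathbb R^3$. The kernel of evaluation is a complex bundle $\eta$ of rank $n-1$ over $Y=\mathcal C_n$ with
$$
(\xi_n\otimes\mathbb C)^{\oplus2}\oplus\eta\cong\mathbb C^{3n-1}. \tag{4.2}
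$$
The assertion for $n$ says that $e:=c_{n-1}(\eta)\neq0$. For $n=1$ we have $e=1$. Assume the assertion for $n$; we prove it for $pn$.

Put $Z=Y^p\times_{\mathbb Z_p}F$. Identifying $\mathbb R^3$ with its open unit ball in the factors $Y$, define
$$
\mu:Z\to\mathcal C_{pn},\qquad [X_1,\dots,X_p;x_1,\dots,x_p]\mapsto\bigcup_i\,(x_i+rX_i),
$$
where $r=\frac13\min_{i\neq j}|x_i-x_j|$. For a bundle $\beta$ over $Y$, let $P\beta=\beta^{\times p}\times_{\mathbb Z_p}F$ be the associated bundle over $Z$. This operation respects direct sums, and $\mu^*\xi_{pn}=P\xi_n$. It sends the trivial complex line to the bundle of the regular representation of $\mathbb Z_p$, whose Chern class is $\prod_{a\in\mathbb F_p}(1+au)=1-u^{p-1}$.

Applying $P$ to (4.2) and using (4.1), we obtain
$$
\mu^*\bar c_{pn}=c(P\eta)\,(1-u^{p-1})^{-(3n-1)}=c(P\eta)\,\big(1+(3n-1)u^{p-1}\big).
$$
The bundle $P\eta$ has rank $p(n-1)$. So the component in degree $2(pn-1)$ is
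$$
(3n-1)\;c_{p(n-1)}(P\eta)\;u^{p-1}. \tag{4.3}
$$
The factor $3n-1$ equals $2$ for $n=1$ and is congruent to $-1$ modulo $p$ otherwise, so it is non-zero.

The Serre spectral sequence of $Y^p\to Z\to F/\mathbb Z_p$ degenerates at
$$
E_2=H^*\big(F/\mathbb Z_p;\,H^*(Y)^{\otimes p}\big).
$$
This is Nakaoka's argument [17]: over a field the chain complex of $Y$ is homotopy equivalent to its homology, and the $p$-th tensor power of such an equivalence is equivariant. The top Chern class of $P\eta$ restricts to $e^{\otimes p}$ on the fiber. Extending $e$ to a homogeneous basis of $H^*(Y)$ shows that $e^{\otimes p}$ spans a trivial direct summand of the $\mathbb Z_p$-module $H^*(Y)^{\otimes p}$. By (4.1), the element $u^{p-1}\otimes e^{\otimes p}$ is therefore non-zero in $E_2=E_\infty$. Thus (4.3) is non-zero, which completes the induction.

For general $N$, write $N=\sum_i n_i$ as a sum of $\alpha_p(N)$ powers of $p$. Placing configurations in disjoint balls gives a map $\prod_i\mathcal C_{n_i}\to\mathcal C_N$, under which $\bar c_N$ pulls back to the cross product of the $\bar c_{n_i}$. By the Künneth theorem, this product has a non-zero component in degree $\sum_i2(n_i-1)=2(N-\alpha_p(N))$. $\square$

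A compact set of dimension three need not contain a ball, so Lemma 4.4 does not apply to it directly. We transfer it by means of a theorem of Frankl [11] and Alexandroff [1]: a compact set of dimension $n-1$ in $\mathbb R^n$ disconnects some connected open subset of $\mathbb R^n$.

**Lemma 4.5** *If $A\subset\mathbb R^4$ is compact and $\dim A\ge3$, then $L(A,N)\ge(3N-\alpha_p(N))/2$.*

*Proof* We first find a cylinder $C\subset\mathbb R^4$, identified with $\mathbb R^3\times[-1,1]$, and a continuous function $\varphi:C\to\mathbb R$ such that
$$
\varphi^{-1}(0)\subset A,\qquad \varphi(x,-1)<0<\varphi(x,1)\quad\text{for all }x. \tag{4.4}
$$
If $A$ has interior points, take $C\subset A$ and $\varphi(x,t)=t$.

Otherwise $\dim A=3$, and there is a connected open set $G$ such that $G\setminus A$ is the disjoint union of non-empty open sets $G_+$ and $G_-$. Their closures cover $G$, so they meet in $G$. Hence some ball in $G$ meets both sets. Let $C$ be a thin cylinder in this ball with one end in $G_-$ and the other in $G_+$. Put $\varphi=\pm\operatorname{dist}(\cdot,A)$ on $G_\pm$ and $\varphi=0$ on $A$. Then (4.4) holds.

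Let $\pi:E\to\mathcal C_N$ be the bundle of cubes $[-1,1]^X$ in $\xi_N$, with boundary $\partial E$. A point of $E$ is a set $\{(x_i,t_i)\}$ of $N$ points of $C$ with distinct $x_i$. The values $\varphi(x_i,t_i)$ define a section $s$ of $\pi^*\xi_N$. Let $E_0$ be its zero set.

By (4.4), the linear homotopy from $s$ to the tautological section $(t_i)_i$ has no zeros on $\partial E$. Consequently the Thom class $U$ of $(E,\partial E)$, with coefficients twisted by the orientation of $\xi_N$, lifts to $H^N(E,E\setminus E_0)$.

Suppose that $f_1,\dots,f_L$ span an $N$-interpolating space on $A$, and extend them continuously to $\mathbb R^4$. Evaluation defines a bundle map $\mathbb H^L\to\pi^*\xi_N\otimes\mathbb H$ over $E$. It is onto over $E_0$, and hence over an open set $O\supset E_0$. Its kernel over $O$ has complex rank $2(L-N)$.

Let $a$ be any component of $\bar c_N$ of degree greater than $4(L-N)$. Then $\pi^*a$ vanishes on $O$, so it lifts to $H^*(E,O)$. Since the open sets $O$ and $E\setminus E_0$ cover $E$, it follows that $\pi^*a\cup U=0$. The Thom isomorphism gives $a=0$. By Lemma 4.4 we must therefore have $2(N-\alpha_p(N))\le4(L-N)$. $\square$

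### 4.3 Proof of Theorem 3.1

(i) Let $|T|=N\ge2$. If $T$ contains two points $(k,l)$ and $(k,l')$, then $\psi_{k,l}-\psi_{k,l'}$ vanishes on the circle $y=0$. Otherwise $T$ contains points $(k,l)$ and $(k',l')$ with $|k-k'|\ge N-1$. The function $\psi_{k,l}-\psi_{k',l'}$ then has $|k-k'|$ zeros on each of the circles $y=0$ and $y=\pi$. This gives at least $2N-2\ge N$ zeros.

(ii) The restrictions of the elements of $\Pi_\rho$ to the circle $y=0$ form a space of dimension $2\rho+1$. Any subspace of larger dimension therefore contains a non-zero function which vanishes on this circle, and so is not a Haar space.

For the converse we first count zeros and then determine the order of the $h_j$.

*The number of zeros.* Real matrices of positive determinant preserve the condition $\operatorname{Im}(\bar\zeta_0\zeta_1)>0$. So $\zeta_0\ne0$ and $z:=\zeta_1/\zeta_0\in\mathbb C^+$. On such quotients, $R_{\theta/2}$ acts as a hyperbolic rotation $g_\theta$ about $\mathbf I$. The group $\{g_\theta:0\le\theta<2\pi\}$ acts freely on $\mathbb C^+\setminus\{\mathbf I\}$, and its orbits there are the circles with hyperbolic center $\mathbf I$. We have
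$$
z(x,y)=g_x(\gamma(y)),\qquad\gamma(y)=3\,g_y(\mathbf I/2).
$$
The curve $\gamma$ runs once through the circle with hyperbolic center $3\mathbf I$ and radius $\log2$. This circle avoids $\mathbf I$ and is not an orbit, so it meets each orbit in at most two points.

Hence a value of $z$ determines at most two values of $y\in[0,2\pi)$, and each of them determines $x\in[0,2\pi)$. Put $\ell=e^{\mathbf Jy/2}$. For $y\ne y'$ in $[0,2\pi)$ we have $e^{\mathbf J(y-y')/2}\notin\mathbb C$. Thus Lemma 4.2 applies on $S=[0,2\pi)^2$. Since
$$
h_j=\big(e^{-\mathbf Jy/2}\,m\,\zeta_0^{2\rho}\big)\,z^j\ell
$$
and the factor in parentheses never vanishes, every non-trivial combination of $h_0,\dots,h_{N-1}$ has at most $N-1$ zeros.

*The order.* Put $\tau=\log3$ and $\phi=(y+\mathbf I\tau)/2$. Then
$$
R_{y/2}\begin{pmatrix}2\\ \mathbf I\end{pmatrix}=\sqrt3\begin{pmatrix}\cos\phi\\ \sin\phi\end{pmatrix}.
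$$
So $\zeta_0^{2\rho-j}\zeta_1^j$ is a form with real coefficients, of degree $2\rho$ in $(\cos\frac x2,\sin\frac x2)$ and of degree $2\rho$ in $(\cos\phi,\sin\phi)$. It follows that
$$
\zeta_0^{2\rho-j}\zeta_1^j=\sum_{l=0}^\rho\Big(a_l(x)\cos l(y+\mathbf I\tau)+b_l(x)\sin l(y+\mathbf I\tau)\Big), \tag{4.5}
$$
where $a_l$ and $b_l$ are real trigonometric polynomials of order at most $\rho$.

By (2.1), conjugation with $e^{\mathbf Jy/2}$ raises the order in $y$ by at most one. Hence the terms with $l<\rho$ contribute elements of $\Pi_\rho$ to (3.1).

For $l=\rho$ write $c=\cosh\rho\tau$ and $s=\sinh\rho\tau$, so that $m=c-\mathbf Ks$. Then
$$
\begin{aligned}
m\cos\rho(y+\mathbf I\tau)&=(c-\mathbf Ks)(c\cos\rho y-\mathbf Is\sin\rho y)\\
&=\big(c^2\cos\rho y+\mathbf Js^2\sin\rho y\big)-cs\,\mathbf Ke^{-\mathbf J\rho y},\\[2pt]
m\sin\rho(y+\mathbf I\tau)&=(c-\mathbf Ks)(c\sin\rho y+\mathbf Is\cos\rho y)\\
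&=\big(c^2\sin\rho y-\mathbf Js^2\cos\rho y\big)+cs\,\mathbf Ie^{-\mathbf J\rho y}.
\end{aligned}
$$
By (2.1), conjugation leaves the expressions in large parentheses unchanged. In the remaining terms it replaces $e^{-\mathbf J\rho y}$ by $e^{-\mathbf J(\rho-1)y}$. No term of order $\rho+1$ appears, and $h_j\in\Pi_\rho$. $\square$

### 4.4 Proof of Theorem 3.2

(i) It suffices to find an embedding $(z,w):\Omega\to\mathbb C^2$ such that $z$ takes no value more than twice. After a translation we may assume that $z$ maps into $\mathbb C^+$. Put $\ell=1+w\mathbf J$. If $\ell(a)=\lambda\ell(b)$ with $\lambda\in\mathbb C$, then $\lambda=1$ and $w(a)=w(b)$. So Lemma 4.2 applies, and the functions
$$
z^j(1+w\mathbf J),\qquad j=0,\dots,N-1,
$$
span a Haar space.

Suppose that $\dim\Omega\le1$. By a theorem of Hurewicz [13], the maps whose fibers have at most two points are residual in $C(\Omega,\mathbb R^2)$. By the Menger–Nöbeling theorem [10], the embeddings are residual in $C(\Omega,\mathbb R^4)$. Baire's theorem gives a pair $(z,w)$ with both properties.

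The closed orientable surface of genus $g$ is the double of a closed planar disc $D$ with $g$ holes. It is realized as
$$
\{(z,\pm\operatorname{dist}(z,\partial D)):z\in D\}.
$$

For the non-orientable surface of genus $g\ge1$, take a complex polynomial $P$ of degree $g$ with simple zeros, all in the open unit disc, and put
$$
\Sigma=\{(z,w):|z|\le1,\ w^2=(1-|z|)P(z)\}.
$$
The branched cover $\widetilde D=\{(z,v):|z|\le1,\ v^2=P(z)\}$ is a connected oriented surface of Euler characteristic $2-g$. The map $w=v\sqrt{1-|z|}$ exhibits $\Sigma$ as $\widetilde D$ with its boundary glued by $v\mapsto-v$. This involution is free on the boundary and preserves the boundary orientation. Hence $\Sigma$ is a closed connected non-orientable surface of Euler characteristic $2-g$, as required.

Finally, every compact surface embeds in a finite disjoint union of closed connected surfaces. The components can be translated so that their $z$-images are disjoint.

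(ii) Suppose that $V$ is a Haar space of dimension $N\ge3$. Fix $N-2$ points of $\Omega$, and let $\Omega'$ be their complement. Let $V_3$ consist of the functions in $V$ which vanish at the first $N-3$ of these points, and $V_2$ of those which vanish at all of them. These spaces have dimensions $3$ and $2$, and they interpolate on all subsets of $\Omega'$ with three and two points, respectively.

A basis $f_1,f_2$ of $V_2$ therefore defines a continuous injection
$$
\Omega'\to\mathbb{HP}^1\cong S^4,\qquad a\mapsto\mathbb H\cdot(f_1(a),f_2(a)).
$$
Cover $\Omega'$ by countably many compact sets, each of which is mapped onto a proper subset of $S^4$. By the countable sum theorem [10], one of them, say $A$, has dimension at least three. It embeds in $\mathbb R^4$, and $V_3$ shows that $L(A,3)=3$. But Lemma 4.5 with $p=3$ gives $L(A,3)\ge4$, a contradiction. $\square$

**Remark 4.6** In dimension two the answer depends on more than the dimension. The 2-skeleton of the 6-simplex does not embed in $S^4$, by the van Kampen–Flores theorem. Take the disjoint union of two copies, and fix the $N-2$ points of the last proof in one copy. The other copy would then embed in $S^4$, so this union carries no Haar space with $N\ge2$. We do not characterize the two-dimensional compact spaces which carry Haar spaces.

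### 4.5 Proof of Theorem 3.3

The upper bound in (3.2) is Lemma 4.3, and the lower bound is Lemma 4.5. Since $\alpha_p(N)\equiv N\pmod2$, the bounds agree when $\alpha_p(N)\le2$. Every $N\le14$ is a power of an odd prime, or such a power plus one, which covers these values. The last assertion follows from $\alpha_3(N)\le2(1+\log_3N)$. $\square$

The first value which (3.2) leaves undecided is $N=15$, where it gives $21\le L(\Omega,15)\le22$.

## 5 Applications

Theorem 3.1 gives an error-correcting code whose sampling positions are unrestricted. An element of the span of $h_0,\dots,h_{N-1}$ is determined by its values at any $N+2M$ distinct points of the torus, even if $M$ unknown values among them are wrong. Indeed, two candidates would agree at $N$ points.

By duality we also obtain statements on compressed sensing without a grid. An *$M$-sparse source* is a measure $\nu=\sum_{i=1}^Ma_i\delta_{\omega_i}$ with $a_i\in\mathbb H$ and $\omega_i\in\Omega$. A *measurement* is a number $\nu(f)=\sum_ia_if(\omega_i)$, where $f:\Omega\to\mathbb H$ is a continuous function fixed in advance.

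**Corollary 5.1** *Let $M\geq1$.*

(i) *On $\mathbb T^2$, every $M$-sparse source is determined by the $2M$ measurements $\nu(h_0),\dots,\nu(h_{2M-1})$, taken with $\rho=M$. No smaller number of measurements suffices.*

(ii) *On $\mathbb T^3$, there are $3M-1$ trigonometric polynomials whose measurements determine every $M$-sparse source. At least $3M-1-\log_3(2M)$ measurements are necessary. If $M$ or $2M-1$ is a power of an odd prime, then $3M-1$ are necessary.*

*Proof* The differences of two $M$-sparse sources are exactly the $2M$-sparse sources. A right subspace of $\mathbb H^X$ is proper if and only if some non-zero row vector annihilates it. So $f_1,\dots,f_L$ determine all $M$-sparse sources if and only if their span is $2M$-interpolating. Part (i) now follows from Theorem 3.1.

For (ii), embed $\mathbb T^3$ in $\mathbb R^4$ by
$$
\big(r\cos x_1,\ r\sin x_1,\ (2+\cos x_3)\sin x_2,\ \sin x_3\big),\qquad r=4+(2+\cos x_3)\cos x_2.
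$$
The polynomials of Lemma 4.3 become trigonometric polynomials on $\mathbb T^3$, and Theorem 3.3 with $N=2M$ gives the bounds. $\square$

Each measurement in (i) is a fixed linear combination of the quaternionic Fourier coefficients $\nu(\psi_{k,l})$ with $|k|,|l|\le M$. For complex sources and complex measurements, $2M$ measurements never suffice on $\mathbb T^2$, since they would give a complex Haar space there. These results concern exact data; we make no claim about stability under noise or about recovery by $\ell_1$-minimization.
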